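\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\ecc}{\operatorname{ecc}}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\step}[2]{\medskip\noindent$\bullet$ \underline{\emph{Step #1}}: #2\par\smallskip}

\title{Hidden-Tilt Mechanisms: Optimal Noise for Differential Privacy under Subsampling and Many Compositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
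Private learning algorithms answer many queries, each on a small random sample of the data. We find the smallest $\eps$ that any mechanism can guarantee in this setting under a cost constraint on the noise, including the exact leading constant. The result covers non-additive mechanisms and arbitrary correlations between rounds. It holds in every dimension, for every vanishing sampling rate, and in particular when $\eps$ stays bounded. The constant is the value of a convex program, which minimizes the $\chi^2$-radius of the set of shifts of the noise distribution. Independent noise, whether Gaussian, cactus or any other, never attains this constant, but noise whose shape depends on one secret number does. For counting queries and quadratic cost the program is solved exactly by the Poisson and Skellam distributions, and the Gaussian constant $e^{1/\sigma^2}-1$ drops to $1/(4\sigma^2)$ or $1/\sigma^2$. For real-valued queries a Bessel density is optimal up to an error exponentially small in $\sigma^2$. For clipped gradients, we determine how large the dimension must be for Gaussian noise to become optimal.
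\end{abstract}

\section{Introduction}

A privacy guarantee limits how well an observer can test for the presence of one record. Consider an algorithm, such as private stochastic gradient descent (SGD)~\cite{abadi}, that runs for $n$ rounds. In each round it selects every record independently with probability $q$, evaluates a query on the sample, and releases a noisy version $Y_i$ of the answer $X_i\in\R^d$. Adding a record to the sample moves the answer by a vector in a known \emph{sensitivity set} $\K$.

Once we condition on the selection of all other records, the observer faces the following test. In round $i$ an analyst chooses $u_i\in\R^d$ and $a_i\in\K$ as functions of $Y_1,\dots,Y_{i-1}$, and the mechanism receives
\begin{equation}\label{game}
X_i=u_i\quad\text{(world 0)},\qquad\qquad X_i=u_i+B_ia_i\quad\text{(world 1)},
\end{equation}
where the $B_i$ are independent $\mathrm{Bernoulli}(q)$ variables. The mechanism is $(\eps,\delta)$-differentially private ($(\eps,\delta)$-DP) if, for every analyst and every event $\A$, the laws $\mathsf P_0,\mathsf P_1$ of $(Y_1,\dots,Y_n)$ in the two worlds satisfy
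\begin{equation}\label{dp}
\mathsf P_1(\A)\le e^\eps\mathsf P_0(\A)+\delta,\qquad \mathsf P_0(\A)\le e^\eps\mathsf P_1(\A)+\delta .
\end{equation}

Alghamdi, Asoodeh, Calmon, Kosut, Sankar and Wei~\cite{cactus} asked which mechanism is best when the noise cost per round is fixed and $n$ is large. They considered $q=1$ and independent uses of a single channel. This leads to a Kullback--Leibler problem, solved by their cactus mechanism. For $q=1$, however, $\eps$ grows linearly in $n$. Applications keep $\eps$ bounded by subsampling. The SGD experiment in~\cite{cactus} has $q\approx0.004$, and its authors point out that their design does not account for this.

We solve the design problem with subsampling, and over all mechanisms. Suppose first that the noise is i.i.d.\ with law $P$. Write $T_aP$ for its shift by $a$, and put
\begin{equation}
\ell_a:=\frac{dT_aP}{dP}-1 .
\end{equation}
One round has likelihood ratio $1+q\ell_a$. For small $q$, privacy is therefore governed by the $\chi^2$-divergence $\E_P[\ell_a^2]$. Now let the shape of the noise be slightly uncertain in some direction $g$. A drift of $qg$ that is common to all rounds then carries almost no information, and only $\ell_a-g$ is left for the observer. This suggests the problem
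\begin{equation}\label{program}
\begin{array}{ll}
\displaystyle\inf_{P,\ g\in L^2(P)}&\displaystyle\sup_{a\in\K}\ \E_P\big[(\ell_a-g)^2\big]\\[2ex]
\text{subject to}&\E_P[c]\le C,
\end{array}
\end{equation}
where $c$ is the cost function and $C>0$ is the budget. The problem is convex in the pair of measures $(P,gP)$. We denote its value by $\chi^\star$.

The paper establishes four results.
\begin{enumerate}
\item Problem~\eqref{program} determines the optimal privacy (Thm.~\ref{main}). To leading order, the best $n$-round mechanism has the $\eps$ of one Gaussian release with signal-to-noise ratio $nq^2\chi^\star$. Additive noise attains this against adaptive analysts. No mechanism does better, even if it sees all $n$ answers in advance.
\item Memoryless mechanisms are strictly suboptimal, for every sensitivity set, cost function and budget (Thm.~\ref{strict}). For counting queries they need exactly four times the optimal variance.
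\item For scalar queries and variance $\sigma^2$, we solve~\eqref{program} exactly when $\K$ is $\{0,1\}$ or $\{-1,0,1\}$ (Thm.~\ref{counts}). When $\K=[-1,1]$ and $\sigma$ is large, we solve it to within $e^{-4\sigma^2}$ (Thm.~\ref{bessel}).
\item For the Euclidean ball, which is the sensitivity set of SGD, Gaussian noise becomes optimal as $d\to\infty$. We compute the exponent of $\chi^\star$ throughout the transition, which takes place at $d\asymp1/\sigma^2$ (Thm.~\ref{ball}).
\end{enumerate}

\subsection{Related Work}

The approach of~\cite{cactus} has been extended to vanishing sensitivity~\cite{schrodinger}, to vector queries~\cite{multi}, and to R\'enyi divergences, which suit a moderate number of compositions~\cite{gilani}. These works design independent noise for queries on the full dataset. Wei, Bienstock and Polychroniadou~\cite{wei} proved that for a single release with small $\delta$, Gaussian noise is asymptotically the best additive noise as the dimension grows. Theorem~\ref{ball} is a counterpart for subsampled composition, and it also locates the dimension at which the conclusion fails.

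Work on subsampling has mostly taken the noise as given. The closest result is the central limit theorem of Bu, Dong, Long and Su~\cite{bu}. It shows that, when $q\sqrt n$ converges, the composition of a fixed mechanism is described by a $\chi^2$-divergence, equal to $e^{1/\sigma^2}-1$ for Gaussian noise. The role of $\chi^2$ for independent noise is thus due to them. The recentering in~\eqref{program}, the converse for arbitrary mechanisms and the solutions of the program are, to our knowledge, new. For Gaussian noise, R\"ais\"a, J\"alk\"o and Honkela~\cite{raisa} study the dependence on $q$, Ertan and van Dijk~\cite{ertan} bound the noise needed for one epoch, and Dong and \"Ozg\"ur~\cite{dongozgur} optimize the sampling scheme.

Several ingredients have precedents. Lebeda~\cite{lebeda} adds one shared Gaussian variable to many counting queries, without subsampling, and asymptotically saves a factor of four in variance. Our mechanism extends that idea from a secret location to a secret shape. Poisson and Skellam noise have been used in distributed protocols because they are closed under summation~\cite{ghazi,agarwal}. Our converse uses the averaging over translations of~\cite{cactus}, and it uses group privacy to capture the dependence on $\delta$, as Steinke and Ullman do~\cite{su}.

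\subsection{Notation}

The Euclidean norm is $|\cdot|$, logarithms are natural, and $C_b$ is the space of bounded continuous functions. The shift acts by $(T_af)(z)=f(z-a)$ and $(T_aP)(B)=P(B-a)$. For a probability measure $P$ and a finite signed measure $W$, let
\begin{equation}\label{norm}
\|W\|_P^2:=\sup_{f\in C_b}\Big(2\int f\,dW-\int f^2\,dP\Big).
\end{equation}
This equals $\E_P[(dW/dP)^2]$ if $W\ll P$, and $\infty$ otherwise. By~\eqref{norm} it is jointly convex in $(W,P)$. By Jensen's inequality it cannot increase when $W$ and $P$ are convolved with the same probability measure. For a function $g$, we write $\|g\|_P$ for the norm in $L^2(P)$.

\section{Optimality of Hidden-Tilt Mechanisms}

This section gives~\eqref{program} its operational meaning. The two sections after it evaluate the program.

\subsection{Assumptions and Definitions}

\begin{assumption}
The sensitivity set and the cost function satisfy:
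\begin{itemize}
\item \emph{Sensitivity:} $\K\subset\R^d$ is bounded, and it contains $0$ and at least one other point.
\item \emph{Continuity:} $c:\R^d\to[0,\infty)$ is continuous, and $c(0)=0$.
\item \emph{Growth:} for some $\alpha>0$, $c(z)/|z|^\alpha$ lies between two positive constants for all large $|z|$.
\end{itemize}
\end{assumption}

A \emph{mechanism} draws $Y_i$ from an arbitrary Markov kernel given $X_1,\dots,X_i$ and $Y_1,\dots,Y_{i-1}$. It is \emph{feasible} if
\[
\frac1n\sum_{i=1}^n\E[c(Y_i-x_i)]\le C
\]
for every fixed input sequence $x_1,\dots,x_n$. It is \emph{memoryless} if it applies one kernel $P_{Y|X}$, which may depend on $n$, independently in each round. Given $q$ and $\delta$, let $\eps_n^\star$ be the infimum of the $\eps$ for which some feasible mechanism is $(\eps,\delta)$-DP. Let $\eps^\star_{n,\iid}$ be the same infimum over memoryless mechanisms.

Let $\sP_C$ be the set of probability measures on $\R^d$ with $\E_P[c]\le C$. It is convex and weakly compact. Define
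\begin{equation}
\ecc(P):=\sup_{a\in\K}\|T_aP-P\|_P^2,\qquad \rad(P):=\inf_Q\,\sup_{a\in\K}\|T_aP-Q\|_P^2,
\end{equation}
where $Q$ ranges over finite signed measures. The first quantity is the squared distance from $P$ to its farthest shift. The second is the squared radius of the smallest ball that contains all the shifts. Since $0\in\K$, we have $\rad\le\ecc\le4\rad$. Put
\begin{equation}
\chi^\star:=\inf_{P\in\sP_C}\rad(P),\qquad \chi^\star_\iid:=\inf_{P\in\sP_C}\ecc(P).
\end{equation}
Writing $Q=(1+g)P$ shows that $\chi^\star$ is the value of~\eqref{program}.

\begin{defn}\label{tilt}
Fix a density $p$, a bounded function $g$ with $\E_p[g]=0$, and constants $w,\tau_0>0$ with $\tau_0\sup|g|\le1/2$. For $|\tau|\le\tau_0$ let $p_\tau:=(1+\tau g)p$. The \emph{hidden-tilt mechanism} draws one secret $\Theta\sim\mathcal N(0,w^2)$ and clips it to $[-\tau_0,\tau_0]$ to obtain $\tau$. It then releases $Y_i=X_i+Z_i$, where the $Z_i$ are i.i.d.\ with density $p_\tau$.
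\end{defn}

\subsection{The Optimal Privacy Parameter}

We let $q$ and $\delta$ depend on $n$, while $d,\K,c,C$ stay fixed. Set
\begin{equation}
\nu:=q\sqrt n,\qquad L:=\log\frac{\min(1,\nu)}{\delta},\qquad \mathcal E_n(\chi):=\frac{\chi\nu^2}{2}+\nu\sqrt{2\chi L}.
\end{equation}

\begin{theorem}\label{main}
Suppose that $q\to0$, $L\to\infty$ and $\log(1/\delta)=o(n)$ as $n\to\infty$. Then
\begin{equation}
\eps_n^\star=(1+o(1))\,\mathcal E_n(\chi^\star),\qquad \eps^\star_{n,\iid}=(1+o(1))\,\mathcal E_n(\chi^\star_\iid).
\end{equation}
The first value is attained by a sequence of hidden-tilt mechanisms.
\end{theorem}

\begin{proof}[Proof sketch]
Appendix~\ref{appA} contains the full argument. For the upper bound, we match tilt $\tau$ in world 0 with tilt $\tau-q$ in world 1. This costs $q^2/w^2$ once, and it replaces $\ell_a$ by approximately $\ell_a-g$ in all $n$ rounds. For the lower bound, the analyst draws the $a_i$ at random and uses a statistic that is centered over these draws. Conditionally on the entire noise sequence, the statistic is a sum of independent terms. Duality for~\eqref{program} supplies one statistic that works for every noise sequence of low average cost.
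\end{proof}

\begin{remark}
The theorem allows $\eps$ to vanish, stay bounded or diverge. For instance, if $\delta=n^{-2}$ and $q=\kappa/\sqrt{n\log n}$, then $\eps^\star_n\to2\kappa\sqrt{\chi^\star}$. The lower bound uses only non-adaptive queries of the form $u_i+a_i\cdot(\text{sample size})$. It therefore holds for the usual definition of DP on datasets with add/remove adjacency, and for mechanisms that receive all the answers at once.
\end{remark}

The two constants in Theorem~\ref{main} never coincide.

\begin{theorem}\label{strict}
For all $\K$, $c$ and $C$, we have $0<\chi^\star_\iid/4\le\chi^\star<\chi^\star_\iid<\infty$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{appB}.
\end{proof}

\section{Scalar Queries: The Poisson, Skellam and Bessel Distributions}

In this section $d=1$, $c(z)=z^2$ and $C=\sigma^2$. If $Z\sim P\in\sP_C$ and $\ecc(P)<\infty$, then $\E[(\ell_a-\ell_{a'})(Z)\,Z]=a-a'$. The Cauchy--Schwarz inequality gives a bound of Hammersley--Chapman--Robbins type:
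\begin{equation}\label{hcr}
\|\ell_a-\ell_{a'}\|_P\ge|a-a'|/\sigma\qquad(a,a'\in\K).
\end{equation}
In particular, $\chi^\star\ge1/\sigma^2$ whenever $\pm1\in\K$.

The value $1/\sigma^2$ has a natural meaning. To estimate a sum over the whole dataset, one divides $Y_i$ by $q$, and the noise variance becomes $\sigma^2/q^2$. Gaussian noise of that variance, used $n$ times on the \emph{whole} dataset, has total signal-to-noise ratio $nq^2/\sigma^2$. So $\chi^\star=1/\sigma^2$ says that subsampling calls for no extra added noise. The subsampled Gaussian mechanism, with $\ecc=e^{1/\sigma^2}-1$, is exponentially far from this when $\sigma$ is small. For counts, the bound is met at every noise level.

\begin{theorem}\label{counts}
Let $\sigma>0$.
\begin{enumerate}
\item[(i)] If $\K=\{0,1\}$, then $\chi^\star=1/(4\sigma^2)$ and $\chi^\star_\iid=1/\sigma^2$. The centered Poisson distribution attains both values.
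\item[(ii)] If $\K=\{-1,0,1\}$, then $\chi^\star=1/\sigma^2$. The Skellam distribution attains this value.
\end{enumerate}
\end{theorem}

\begin{proof}
All the lower bounds follow from~\eqref{hcr}. A Poisson variable $N$ satisfies $\E[NF(N)]=\E[N]\,\E[F(N+1)]$. For (i), take $Z=N-\sigma^2$ with $\E[N]=\sigma^2$. Then $\ell_0=0$ and $\ell_1=Z/\sigma^2$, so $\ecc=1/\sigma^2$. The center $g=\ell_1/2$ gives $\rad\le1/(4\sigma^2)$.

For (ii), take $Z=N_+-N_-$, where $N_\pm$ are independent Poisson variables of mean $\sigma^2/2$. Then
\[
\ell_{\pm1}=\E\Big[\frac{2N_\pm}{\sigma^2}\,\Big|\,Z\Big]-1=g\pm\frac Z{\sigma^2},\qquad g:=\E\Big[\frac{N_++N_--\sigma^2}{\sigma^2}\,\Big|\,Z\Big].
\]
Hence $\|\ell_{\pm1}-g\|_P^2=1/\sigma^2$, and $\|\ell_0-g\|_P^2\le\operatorname{Var}(N_++N_-)/\sigma^4=1/\sigma^2$.
\end{proof}

\begin{remark}
In both cases $g$ is proportional to the derivative of the log-likelihood in the Poisson rate. To first order, the hidden tilt is thus a secret rate. The mechanism of Theorem~\ref{main} uses these distributions after an arbitrarily slight smoothing (Lemma~\ref{smooth}).
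\end{remark}

For $\K=[-1,1]$, the setting of~\cite{cactus}, lattice noise has infinite radius. The Skellam distribution of variance $t$ gives the integer $z$ probability $e^{-t}I_{|z|}(t)$, where $I$ is the modified Bessel function. We use the same expression at every real point, and call
\begin{equation}\label{besseldensity}
p(z)\propto I_{|z|}(t),\qquad z\in\R,
\end{equation}
the \emph{Bessel density}.

\begin{theorem}\label{bessel}
Let $\K=[-1,1]$. For all sufficiently large $\sigma$,
\begin{equation}
\frac1{\sigma^2}\le\chi^\star\le\frac1{\sigma^2}+e^{-4\sigma^2},
\end{equation}
and a Bessel density achieves the upper bound. In contrast, $\chi^\star_\iid=\sigma^{-2}+(\frac12+o(1))\sigma^{-4}$ as $\sigma\to\infty$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{appC}.
\end{proof}

To reach the constant $1/\sigma_0^2$ for large $\sigma_0$, the best memoryless mechanism therefore needs variance $\sigma_0^2+\frac12+o(1)$, as the Gaussian does. With a hidden tilt, the excess over $\sigma_0^2$ is exponentially small.

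\section{Vector Queries: When Gaussian Noise Is Optimal}

Now let $\K$ be the unit ball of $\R^d$, and take $c(z)=|z|^2$ and $C=d\sigma^2$. Thus $\sigma$ is the noise multiplier of private SGD. We write $\chi^\star_d(\sigma)$ for $\chi^\star$, and define
\begin{equation}
\Gamma(\gamma):=\frac12\max_{0\le t<1}\log\big[(1-t^2)(1+2\gamma t+\gamma^2)\big].
\end{equation}

\begin{theorem}\label{ball}
The quantity $\chi_d^\star(\sigma)$ is nondecreasing in $d$, and the following hold.
\begin{enumerate}
\item[(i)] For all $d$ and $\sigma$, we have $\chi^\star_d(\sigma)<e^{1/\sigma^2}-1$ and $\chi^\star_d(\sigma)\le(1+1/\sigma)^{d+4}$.
\item[(ii)] For fixed $\sigma$, we have $\chi^\star_d(\sigma)\to e^{1/\sigma^2}-1$ as $d\to\infty$.
\item[(iii)] For fixed $\gamma>0$ and $\sigma^2=1/(d\gamma^2)$, we have $\frac1d\log\chi^\star_d(\sigma)\to\Gamma(\gamma)$ as $d\to\infty$.
\end{enumerate}
\end{theorem}
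\begin{proof}
The proof is in Appendix~\ref{appD}.
\end{proof}

\begin{remark}
The Gaussian exponent in (iii) is $\gamma^2$. The inequality $\log(1+x)<x$ for $x\ne0$ gives $\Gamma(\gamma)<\gamma^2$, and the choice $t=\gamma$ gives $\Gamma(\gamma)/\gamma^2\to1$ as $\gamma\to0$. Suppose that a privacy target requires $\chi\le\beta$, and let $\beta\to\infty$. Gaussian noise needs $\sigma^2=1/\log(1+\beta)$. If $(\log\beta)/d\to\Gamma(\gamma)$, then by (iii) the optimal variance is asymptotically $\Gamma(\gamma)/\gamma^2$ times this. By monotonicity in $d$, the Gaussian variance is asymptotically optimal if and only if $d/\log\beta\to\infty$.
\end{remark}

\section{Numerical Results}

The table evaluates Theorem~\ref{counts}. A larger constant means weaker privacy. For a given target, the number of rounds that can be afforded is asymptotically inversely proportional to the constant. The SGD experiment of~\cite{cactus} uses the noise level $\sigma^2=0.1$.

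\begin{center}
\begin{tabular}{lrrrr}
\toprule
$\sigma^2$&$0.1$&$0.25$&$1$&$4$\\
\midrule
Gaussian noise, $e^{1/\sigma^2}-1$&$22025$&$53.6$&$1.72$&$0.284$\\
$\chi^\star$ for $\K=\{-1,0,1\}$&$10$&$4$&$1$&$0.25$\\
$\chi^\star$ for $\K=\{0,1\}$&$2.5$&$1$&$0.25$&$0.0625$\\
\bottomrule
\end{tabular}
\end{center}

These are limiting constants, and they do not replace privacy accounting at a given $n$. The limits in Theorems~\ref{bessel} and~\ref{ball} are taken after the limit in $n$. All our results concern a cost charged to each round. Costs on running sums of the noise lead to a different problem.

\appendix

\section{Proof of Theorem~\ref{main}: The Optimal Privacy Parameter}\label{appA}

We use the fact that $\chi^\star>0$, which is proved independently in Appendix~\ref{appB}.

\subsection{Auxiliary Lemmas}

The first lemma reduces the problem to bounded likelihood ratios. Let $\psi_s$ be the distribution with density proportional to $e^{-|z|/s}$. For any $P$, the logarithm of the density of $P*\psi_s$ is $(1/s)$-Lipschitz. Hence the ratios of $P*\psi_s$, and of $\psi_s$ itself, satisfy
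\begin{equation}\label{lip}
|\ell_a|\le e^{|a|/s}-1 .
\end{equation}

\begin{lemma}\label{smooth}
The values $\chi^\star$ and $\chi^\star_\iid$ are finite and continuous in $C\in(0,\infty)$. For every $\eta>0$ there are a positive density $p$ with $\E_p[c]<C$ and a bounded $g$ with $\E_p[g]=0$, such that the $\ell_a$, $a\in\K$, are uniformly bounded and
\[
\sup_{a\in\K}\E_p[(\ell_a-g)^2]\le\chi^\star+\eta .
\]
The same holds for $\chi^\star_\iid$ with $g=0$.
\end{lemma}

\begin{proof}
If $\E_P[c]<\infty$, then $P$ has a finite moment of order $\alpha$. Dominated convergence then gives $\E_{P*\psi_s}[c]\to\E_P[c]$ as $s\to0$. In particular $\psi_s\in\sP_C$ for small $s$, so both values are finite. The functionals $\rad$ and $\ecc$ are convex. Hence both values are convex in $C$, and so continuous.

By continuity, choose $P$ of cost less than $C$ and a center $Q$ that achieve at most $\chi^\star+\eta$. Convolve both with $\psi_s$, for $s$ so small that the cost remains below $C$. No distance increases, and~\eqref{lip} gives a uniform bound $|\ell_a|\le D$. Write the new center as $(1+g)p$. Clipping $g$ to $[-D,D]$ increases no distance. Neither does subtracting its mean afterwards, because every $\ell_a$ has mean zero. For $\chi^\star_\iid$, take $Q=P$.
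\end{proof}

The second lemma provides the dual of~\eqref{program}. A \emph{test} is a finite list of triples $(\mu_j,a_j,f_j)$, where $\mu$ is a probability vector, $a_j\in\K$, $f_j\in C_b$, and $\sum_j\mu_jf_j\equiv0$. The points $a_j$ may repeat. To a test we attach the functions
\begin{equation}
b(z):=\sum_j\mu_jf_j(z+a_j),\qquad v(z):=\sum_j\mu_jf_j(z)^2 .
\end{equation}

\begin{lemma}\label{dual}
If $\chi<\chi^\star$, there are $C'>C$ and a test with $\inf v>0$ such that $\E_P[2b-v]\ge\chi$ for every $P\in\sP_{C'}$.
\end{lemma}

\begin{proof}
We first show that, for every $P$,
\begin{equation}\label{raddual}
\sup_{\text{tests}}\E_P[2b-v]\ge\rad(P).
\end{equation}
For the test with entries $(\frac12,a,f)$ and $(\frac12,0,-f)$, we have $\E_P[2b-v]=\int f\,d(T_aP-P)-\int f^2dP$. The supremum over $a$ and $f$ is $\ecc(P)/4$. This proves~\eqref{raddual} when $\ecc(P)=\infty$.

Otherwise the $\ell_a$ lie in a closed ball of $L^2(P)$, which is weakly compact. Apply Sion's minimax theorem~\cite{sion} to $\sum_j\mu_j\|\ell_{a_j}-g\|_P^2$, with $g$ in this ball and $\mu$ a finitely supported distribution on $\K$. We get
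\[
\rad(P)\le\sup_\mu\sum_j\mu_j\|\ell_{a_j}-\bar\ell\|_P^2,\qquad\bar\ell:=\sum_j\mu_j\ell_{a_j}.
\]
Since $\sum_j\mu_jf_j=0$, every test satisfies
\[
\E_P[2b-v]=\sum_j\mu_j\,\E_P\big[2f_j(\ell_{a_j}-\bar\ell)-f_j^2\big].
\]
Approximate $\ell_{a_j}$ in $L^2(P)$ by $\phi_j\in C_b$, and take $f_j=\phi_j-\sum_k\mu_k\phi_k$. This proves~\eqref{raddual}.

By Lemma~\ref{smooth}, there is $C'>C$ with $\inf_{\sP_{C'}}\rad>\chi$. The functions $2b-v$ form a convex subset of $C_b$, since two lists can be reweighted and concatenated. The set $\sP_{C'}$ is convex and weakly compact. A second application of the minimax theorem gives a single test and some $\zeta>0$ with $\E_P[2b-v]\ge\chi+\zeta$ on $\sP_{C'}$. Finally, split each entry into the two entries $(\mu_j/2,a_j,f_j\pm\sqrt\zeta)$. This leaves $b$ unchanged and adds $\zeta$ to $v$.
\end{proof}

We also use two classical tail bounds. Let $S$ be a sum of $n$ independent centered variables, each bounded by $O(n^{-1/2})$. Let $x\to\infty$ with $x=o(\sqrt n)$. Then
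\begin{align}
\Pr(S\ge x)&\le e^{-(1-o(1))x^2/2}&&\text{if }\operatorname{Var}S\le1+o(1),\label{upper}\\
\Pr(S\ge x)&\ge e^{-(1+o(1))x^2/2}&&\text{if }\operatorname{Var}S=1+o(1).\label{lower}
\end{align}
The first is Bernstein's inequality. The second is Kolmogorov's lower exponential bound~\cite[Theorem 5.2.2]{stout}. Both hold uniformly over families for which the hypotheses hold uniformly.

\subsection{The Upper Bound}

Fix $\eta>0$, and take $p$ and $g$ from Lemma~\ref{smooth}. Use Definition~\ref{tilt} with a small constant $\tau_0$ and with $w^{-2}=\sqrt{n\log(1/\delta)}$. Then
\begin{equation}\label{w}
w^{-2}=o(n),\qquad\log(1/\delta)=o(w^{-2}).
\end{equation}
The cost per round is at most $(1+\tau_0\sup|g|)\,\E_p[c]$, which is at most $C$ for small $\tau_0$.

\step{1}{The likelihood ratio of one round.}

Set $\Theta'=\Theta$ in world 0 and $\Theta'=\Theta+q$ in world 1. Take $n$ so large that $q\le\tau_0/4$. Condition on $\Theta'=\tau$, where $|\tau|\le\tau_0/2$, and on the past outputs. With $a=a_i$, the density of $Y_i-u_i$ is $p_\tau$ in world 0 and $(1-q)p_{\tau-q}+qT_ap_{\tau-q}$ in world 1. The ratio of the second density to the first is $1+q\xi$, where
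\[
\xi=\frac{\ell_a-g+(\tau-q)\big((1+\ell_a)T_ag-g\big)}{1+\tau g}=\ell_a-g+O(\tau_0)
\]
uniformly. Thus $\xi$ is uniformly bounded and $\E_{p_\tau}[\xi]=0$. For small $\tau_0$ we also have $\E_{p_\tau}[\xi^2]\le\chi^\star+2\eta$.

\step{2}{Moments of the full likelihood ratio.}

Consider the experiment that reveals $\Theta'$, and reveals the outputs only if $|\Theta'|\le\tau_0/2$. Let $\Lambda$ be its likelihood ratio of world 1 to world 0. Suppose that $\lambda\notin(0,1)$ and $\lambda q\to0$. Taylor's formula gives
\[
\E_{p_\tau}\big[(1+q\xi)^\lambda\big]\le1+(1+o(1))\,\frac{\lambda(\lambda-1)}2\,q^2(\chi^\star+2\eta).
\]
The Gaussian variable $\Theta'$ contributes a factor $\exp(\lambda(\lambda-1)q^2/(2w^2))$. Conditioning round by round and using~\eqref{w}, we obtain for large $n$ and every analyst
\begin{equation}\label{mgf}
\E_0[\Lambda^\lambda]\le e^{\lambda(\lambda-1)m^2/2},\qquad m^2:=\nu^2(\chi^\star+3\eta).
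\end{equation}

\step{3}{Conversion to $(\eps,\delta)$.}

Take $\eps=m^2/2+m\sqrt{2(L+1)}$ and $\lambda=1+\sqrt{2(L+1)}/m$. Then $\lambda q=q+O(\sqrt{L/n})\to0$. Also $1/\lambda\le\min(1,\nu)$ for large $n$. By convexity, $(x-e^\eps)^+\le x^\lambda e^{-(\lambda-1)\eps}/\lambda$ for $x\ge0$. Hence~\eqref{mgf} gives
\[
\E_0\big[(\Lambda-e^\eps)^+\big]\le e^{-L-1}/\lambda\le\delta/2 .
\]
Since $\E_1[\Lambda^{-\lambda}]=\E_0[\Lambda^{1-\lambda}]$, inequality~\eqref{mgf} at $1-\lambda$ gives the same bound with the worlds exchanged.

In either world, the outputs are withheld with probability at most $2\exp(-\tau_0^2/(32w^2))$. By~\eqref{w}, this is at most $\delta/2$ for large $n$. So~\eqref{dp} holds for the mechanism itself, with $\eps=(1+o(1))\mathcal E_n(\chi^\star+3\eta)$. As $\eta$ is arbitrary, the upper bound on $\eps_n^\star$ follows. When $g=0$ the mechanism is memoryless, and the same argument bounds $\eps^\star_{n,\iid}$.

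\subsection{The Lower Bound}

Fix $0<\chi<\chi^\star$, and take $C'$ and a test from Lemma~\ref{dual}. Fix $\eta>0$ so small that
\[
\theta:=\chi\eta^2/2+\eta\sqrt{2\chi}<1/2 .
\]
We show that every sequence of feasible $(\eps,\delta)$-DP mechanisms satisfies
\begin{equation}\label{goal}
\eps\ge(1-o(1))\sqrt{1-2\theta}\;\mathcal E_n(\chi).
\end{equation}
Letting $\eta\to0$ and $\chi\to\chi^\star$ then gives the claim. In proving~\eqref{goal}, we may assume that $\eps\le\mathcal E_n(\chi)$.

\step{1}{Passing to a group of records.}

Let $k=\lceil\eta\sqrt L/\nu\rceil$. Then $k\nu\ge\eta\sqrt L$ and $kq\le q+\eta\sqrt{L/n}\to0$. Fix $u_i\in\R^d$ and $A_i\in\K$. For $0\le j\le k$, let \emph{world $j$} have inputs $u_i+N_iA_i$, where the $N_i$ are independent $\mathrm{Binomial}(j,q)$ variables. Conditionally on the first $j$ trials of every round, worlds $j$ and $j+1$ form an instance of~\eqref{game}. Iterating~\eqref{dp} gives
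\begin{equation}\label{group}
\mathsf P_k(\A)\le e^{k\eps}\mathsf P_0(\A)+\delta',\qquad\delta':=ke^{(k-1)\eps}\delta .
\end{equation}
If $k\ge2$, then $\nu\le(k-1)\nu<\eta\sqrt L$. Hence $(k-1)\eps\le\theta L$ for every value of $k$. Also $k\min(1,\nu)\le1+\eta\sqrt L$. Therefore
\begin{equation}\label{deltaprime}
\delta'\le e^{-(1-\theta-o(1))L}.
\end{equation}

\step{2}{Reduction to additive noise.}

Draw $u=(u_1,\dots,u_n)$ uniformly from $[-R,R]^{dn}$. Draw labels $J_i$ i.i.d.\ from $\mu$, and set $A_i=a_{J_i}$. Let $Z$ have the law of $Y-X$ when the input $X$ is uniform on this cube. Take $Z$ independent of $(J,N)$, where now $N_i\sim\mathrm{Binomial}(k,q)$. Write $NA$ for the sequence $(N_iA_i)_i$.

In world 0, the pair $(J,Y-u)$ has the law of $(J,Z)$. In world $k$, given $(J,N)$, the input is uniform on a translate of the cube by a bounded vector. Choose $R$ so large that all these translates are within total variation $\delta'$ of the cube. Then $(J,Y-u)$ is within $\delta'$ of $(J,Z+NA)$. Averaging~\eqref{group} over $(u,J)$ yields, for every event $\A$,
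\begin{equation}\label{additive}
\Pr\big((J,Z+NA)\in\A\big)\le e^{k\eps}\Pr\big((J,Z)\in\A\big)+2\delta'.
\end{equation}

\step{3}{Selecting a set of noise sequences.}

For a sequence $z$, let $\bar c(z)$, $\bar b(z)$ and $\bar v(z)$ be the averages of $c$, $b$ and $v$ over its $n$ entries. Feasibility gives $\E[\bar c(Z)]\le C$, so $\Pr(\bar c(Z)\le C')\ge1-C/C'$. The function $v$ takes values in some interval $[\zeta,D]$ with $\zeta>0$. Cut this interval into $\lceil L\rceil$ equal pieces. We find $v_n\in[\zeta,D]$ such that
\[
\mathcal G:=\{z:\ \bar c(z)\le C',\ \ v_n-D/L\le\bar v(z)\le v_n\}
\]
has $\Pr(Z\in\mathcal G)\ge(1-C/C')/\lceil L\rceil=e^{-o(L)}$. For $z\in\mathcal G$, the empirical distribution of $z$ lies in $\sP_{C'}$. Lemma~\ref{dual} then gives
\begin{equation}\label{signal}
\bar b(z)\ge\frac{\chi+\bar v(z)}2\ge\sqrt{\chi\bar v(z)}=(1-o(1))\sqrt{\chi v_n}.
\end{equation}

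\step{4}{Distinguishing the two worlds.}

Define
\[
S(J,y):=\frac1{\sqrt{nv_n}}\sum_{i=1}^nf_{J_i}(y_i),\qquad m:=k\nu\sqrt\chi,\qquad t:=\sqrt{2(1-2\theta)L}.
\]
Both $m$ and $t$ are $o(\sqrt n)$. Fix $z\in\mathcal G$. The variables $f_{J_i}(z_i+N_iA_i)$ are independent and bounded. Given $N_i=0$, the $i$th one has mean $0$ and variance $v(z_i)$. Given $N_i=1$, it has mean $b(z_i)$. Its mean is therefore $kq\,b(z_i)+O(k^2q^2)$, and its variance is $v(z_i)+O(kq)$. By~\eqref{signal}, there is $m'=(1-o(1))m$ such that, uniformly on $\mathcal G$,
\begin{equation}\label{moments}
\E\,S(J,z+NA)\ge m',\qquad\operatorname{Var}S(J,z+NA)=1+o(1).
\end{equation}
Put $\omega=kq+\sqrt{L/n}$, which tends to $0$, and let
\[
\A:=\{(J,y):\ S(J,y)\ge m'+t,\ \ \bar v(y)\le v_n+D\omega\}.
\]
By Hoeffding's inequality, at most $\omega n$ of the $N_i$ are nonzero, except with probability $e^{-2L}$. When this holds and $z\in\mathcal G$, the sequence $y=z+NA$ meets the second condition in $\A$. So~\eqref{lower} and~\eqref{moments} give
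\begin{equation}\label{alt}
\Pr\big((J,Z+NA)\in\A\big)\ge\Pr(Z\in\mathcal G)\big(e^{-(1+o(1))t^2/2}-e^{-2L}\big)\ge e^{-t^2/2-o(L)}.
\end{equation}
For \emph{every} $z$, the sum $S(J,z)$ has independent centered terms and variance $\bar v(z)/v_n$. If $z$ meets the second condition in $\A$, this variance is at most $1+o(1)$. So~\eqref{upper} gives
\begin{equation}\label{null}
\Pr\big((J,Z)\in\A\big)\le e^{-(1-o(1))(m+t)^2/2}.
\end{equation}
By~\eqref{deltaprime}, $2\delta'$ is negligible compared with~\eqref{alt}. Substitute~\eqref{alt} and~\eqref{null} into~\eqref{additive}. Since $m^2\ge\chi\eta^2L$, we get
\[
k\eps\ge\frac{m^2}2+mt-o(m^2+L)=(1-o(1))\Big(\frac{m^2}2+mt\Big)\ge(1-o(1))\,k\sqrt{1-2\theta}\;\mathcal E_n(\chi).
\]
This is~\eqref{goal}.

\step{5}{Memoryless mechanisms.}

Now let $0<\chi<\chi^\star_\iid$. Steps 1 and 2 apply with any choice of the $A_i$, and $R$ can be chosen independently of that choice. The $Z_i$ are now i.i.d.\ with some law $P_n\in\sP_C$. It suffices to prove~\eqref{goal} along subsequences on which $P_n$ converges weakly to some $P\in\sP_C$. Since $\ecc(P)>\chi$, there are $a\in\K$, $f\in C_b$ and $\zeta>0$ such that, for large $n$,
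\[
2b_n-v_n\ge\chi,\qquad b_n:=\int f\,d(T_aP_n-P_n),\qquad v_n:=\operatorname{Var}_{P_n}f+\zeta .
\]
Take $A_i=a$, let the $J_i$ be independent uniform signs, and set
\[
S(J,y):=\frac1{\sqrt{nv_n}}\sum_{i=1}^n\big(f(y_i)-\E_{P_n}[f]+\sqrt\zeta\,J_i\big).
\]
The terms are independent without any conditioning. The sum $S(J,Z)$ has mean $0$ and variance $1$. Because $b_n\ge\sqrt{\chi v_n}$, the sum $S(J,Z+NA)$ satisfies~\eqref{moments}. Hence~\eqref{alt} and~\eqref{null} hold for $\A=\{S\ge m'+t\}$, and~\eqref{goal} follows as before.\qed

\section{Proof of Theorem~\ref{strict}: Suboptimality of Memoryless Mechanisms}\label{appB}

Lemma~\ref{smooth} gives finiteness, and $\ecc\le4\rad$ gives $\chi^\star\ge\chi^\star_\iid/4$. For the remaining claims, we find a direction that is positively correlated with every nonzero shift.

Since $\sP_C$ is tight, there is $\omega>0$ such that $|\E_P[e^{\mathrm i\omega Z_j}]|\ge1/2$ for every $P\in\sP_C$ and every coordinate $j$. We may also require $\omega|a|\le1$ on $\K$. Write $\E_P[e^{\mathrm i\omega Z_j}]=r_je^{\mathrm i\phi_j}$, and let $g_P(z):=-\sum_{j=1}^d\cos(\omega z_j-\phi_j)$. Then $|g_P|\le d$, and for $a\in\K$,
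\begin{equation}\label{direction}
\int g_P\,d(T_aP-P)=\sum_jr_j(1-\cos\omega a_j)\ge\kappa|a|^2,\qquad\kappa:=\omega^2/6 .
\end{equation}
Thus $\ecc(P)\ge\kappa^2|a|^4/d^2$ for every $a\in\K$. In particular, $\chi_0:=\chi^\star_\iid$ is positive.

Fix $s$ with $\psi_s\in\sP_C$, and let $D:=\ecc(\psi_s)$. By~\eqref{lip}, there is $\rho>0$ such that $\|T_a\psi_s-\psi_s\|_{\psi_s}^2\le\chi_0/2$ for $|a|\le\rho$. For small $\eta>0$, choose $P'\in\sP_C$ with $\ecc(P')\le\chi_0+\eta^2$, and put $P:=(1-\eta)P'+\eta\psi_s\in\sP_C$. Joint convexity gives
\[
\|\ell_a\|_P^2\le\chi_0+\eta^2+\begin{cases}-\eta\chi_0/2,&|a|\le\rho,\\ \eta D,&|a|>\rho.\end{cases}
\]
Take the center $g=\tau g_P$, with $\tau=\eta D/(\kappa\rho^2)$. By~\eqref{direction}, for every $a\in\K$,
\[
\|\ell_a-g\|_P^2\le\|\ell_a\|_P^2-2\tau\kappa|a|^2+\tau^2d^2\le\chi_0-\eta\min(\chi_0/2,D)+O(\eta^2).
\]
So $\rad(P)<\chi_0$ when $\eta$ is small.\qed

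\section{Proof of Theorem~\ref{bessel}: Near-Optimality of the Bessel Density}\label{appC}

The lower bound on $\chi^\star$ is~\eqref{hcr}. Throughout this appendix, let
\[
h:=\frac{\ell_1-\ell_{-1}}2,\qquad g:=\frac{\ell_1+\ell_{-1}}2 .
\]
Note that $\E[h(Z)Z]=1$.

We use the following facts from~\cite[\S\S10.27, 10.29, 10.32, 10.37, 10.40]{dlmf}. For $t>0$ and $y\ge0$, the function $I_y(t)$ is positive and decreasing in $y$, and $K_y(t)$ is positive and increasing in $y$. We have $K_1(t)/I_1(t)=O(e^{-2t})$ as $t\to\infty$. Finally,
\begin{gather}
I_{y-1}(t)-I_{y+1}(t)=\frac{2y}tI_y(t),\qquad I_{-y}(t)=I_y(t)+\frac2\pi\sin(\pi y)K_y(t),\label{rec}\\
I_y(t)=\frac1\pi\int_0^\pi e^{t\cos x}\cos(yx)\,dx-\frac{\sin\pi y}\pi\int_0^\infty e^{-t\cosh x-yx}\,dx.\label{intrep}
\end{gather}

\step{1}{Local estimates.}

Let $P$ have the density $p$ in~\eqref{besseldensity}, and let $\varphi$ be the standard normal density. We claim that, as $t\to\infty$,
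\begin{equation}\label{local}
\sqrt t\,p(z)=\varphi(z/\sqrt t)+o(1),\qquad t\,p'(z)=\varphi'(z/\sqrt t)+o(1),
\end{equation}
uniformly in $z\ne0$. Multiply~\eqref{intrep} by $e^{-t}$. The second term and its $y$-derivative are then $O(e^{-2t})$, uniformly in $y\ge0$. In the first term, and in its $y$-derivative, substitute $x=x'/\sqrt t$. Dominated convergence applies, because $1-\cos x\ge2x^2/\pi^2$ on $[0,\pi]$. This proves~\eqref{local} for $e^{-t}I_{|z|}(t)$ in place of $p$. That function is unimodal, has maximum $O(t^{-1/2})$, and sums to $1$ over the integers. Its integral therefore tends to $1$, and the claim follows.

\step{2}{The shifts $\pm1$.}

By~\eqref{rec}, $h(z)=z/t+r(z)$, where $r$ is odd, vanishes for $|z|\ge1$, and satisfies
\[
r(z)=-\frac{\sin(\pi z)\,K_{1-z}(t)}{\pi I_z(t)}=O(e^{-2t})\qquad(0\le z<1).
\]
With~\eqref{local}, this gives $\|r\|_P^2=O(t^{-1/2}e^{-4t})$.

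The variance $\sigma_t^2$ of $P$ is finite, by comparison with the Skellam distribution, and it is continuous in $t$. The identity $\E[h(Z)Z]=1$ gives $\sigma_t^2=t(1-\E[r(Z)Z])=t+o(1)$. So every large $\sigma$ equals $\sigma_t$ for some large $t$. The projection of $h$ onto the function $z$ is $z/\sigma^2$, and the remainder has norm at most $\|r\|_P$. Hence, for large $\sigma$,
\begin{equation}\label{hnorm}
\|h\|_P^2\le\sigma^{-2}+\|r\|_P^2\le\sigma^{-2}+e^{-4\sigma^2}.
\end{equation}

\step{3}{The remaining shifts.}

For $|a|\le1$ we have the pointwise identity
\begin{equation}\label{between}
(\ell_a-g)^2-h^2=(\ell_a-\ell_1)(\ell_a-\ell_{-1})=-\int_a^1\!\!\int_{-1}^a\frac{p'(z-u)\,p'(z-u')}{p(z)^2}\,du'\,du .
\end{equation}
Fix $u,u'\in[-1,1]$, and consider $\int p'(z-u)p'(z-u')/p(z)\,dz$. The integrand is nonnegative for $|z|>1$, because $p$ is even and unimodal. By~\eqref{local}, the interval $[\sqrt t,2\sqrt t]$ contributes at least a positive constant times $1/t$. The interval $[-1,1]$ contributes $O(t^{-3/2})$ in absolute value. So for large $t$ the integral is nonnegative, for all $u$ and $u'$.

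Integrating~\eqref{between} against $P$ now gives $\|\ell_a-g\|_P\le\|h\|_P$. Together with~\eqref{hnorm}, this proves the upper bound on $\chi^\star$.

\step{4}{The memoryless constant.}

Gaussian noise gives $\chi^\star_\iid\le e^{1/\sigma^2}-1=\sigma^{-2}+(\frac12+o(1))\sigma^{-4}$. For the converse, let $\sigma\to\infty$, and let $P\in\sP_{\sigma^2}$ satisfy $\ecc(P)\le e^{1/\sigma^2}-1$. The parallelogram law and~\eqref{hcr} give
\begin{equation}\label{para}
\ecc(P)\ge\|h\|_P^2+\|g\|_P^2\ge\sigma^{-2}+\|g\|_P^2 .
\end{equation}
Put $V=Z/\sigma$. Then $\E[(\sigma h(Z)-V)^2]\le\sigma^2\ecc(P)-1\to0$. For smooth compactly supported $F$, Taylor's formula gives
\[
\sigma\,\E[h(Z)F(V)]=\E[F'(V)]+o(1),\qquad\sigma^2\,\E[g(Z)F(V)]=\tfrac12\E[F''(V)]+o(1).
\]
By the first identity, every weak limit $G$ of $V$ satisfies $\E[GF(G)]=\E[F'(G)]$. So $G$ is standard normal. Since $\E_P[g]=0$, the second identity implies
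\[
\liminf\sigma^2\|g\|_P\ge\frac{\E[F''(G)]}{2\sqrt{\operatorname{Var}F(G)}} .
\]
Along smooth truncations of $F(x)=x^2$, the right side tends to $1/\sqrt2$. Substituting this into~\eqref{para} completes the proof.\qed

\section{Proof of Theorem~\ref{ball}: Dependence on the Dimension}\label{appD}

Given feasible noise in $\R^{d+1}$, delete the coordinate with the largest second moment. The result is feasible in $\R^d$. By~\eqref{norm}, taking marginals increases no distance. This proves monotonicity in $d$.

Below, $A$ and $A'$ are uniform on the unit sphere, and $A,A',Z$ are independent. For $d\ge3$, the coordinate $A_1$ has density $e^{o(d)}(1-t^2)^{(d-3)/2}$. Hence $\Pr(A_1>t)=e^{o(d)}(1-t^2)^{d/2}$ for fixed $t\in(0,1)$.

\step{1}{Upper bounds.}

The first inequality in (i) follows from Theorem~\ref{strict}, because Gaussian noise has $\ecc=e^{1/\sigma^2}-1$. For $k>2$ and $\rho>0$, consider the density $p(z)\propto\max(|z|,\rho)^{-d-k}$. Polar coordinates give
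\[
\E|Z|^2=\frac{\rho^2dk}{(d+2)(k-2)},
\]
and we choose $\rho$ to make this equal to $d\sigma^2$. For $0<|a|\le1$, the cosine of the angle between $Z$ and $a$ is distributed as $A_1$. Therefore
\begin{equation}\label{power}
1+\|\ell_a\|_P^2=\E\frac{p(Z)}{p(Z+a)}\le\E\Big[\big(1+2A_1^+/\rho+1/\rho^2\big)^{(d+k)/2}\Big].
\end{equation}
For $k=4$ we have $\rho\ge\sigma$, and~\eqref{power} is at most $(1+1/\sigma)^{d+4}$. This proves (i). In the setting of (iii), take $k=2+\sqrt d$, so that $1/\rho\to\gamma$. Inserting the density of $A_1$ bounds~\eqref{power} by $e^{d\Gamma(\gamma)+o(d)}$.

\step{2}{A general lower bound.}

Let $Z\sim P$ with $\rad(P)<\infty$, and let $F(a,y)$ be bounded and measurable. Put $f(a,y):=F(a,y)-\E F(A,y)$. For any center $Q$,
\[
\E F(A,Z+A)-\E F(A,Z+A')=\E f(A,Z+A)=\E\int f(A,\cdot)\,d(T_AP-Q).
\]
Also $\E f(A,Z)^2\le\E F(A,Z)^2$. The Cauchy--Schwarz inequality therefore gives
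\begin{equation}\label{sphere}
\big(\E F(A,Z+A)-\E F(A,Z+A')\big)^2\le\rad(P)\;\E F(A,Z)^2 .
\end{equation}

\step{3}{Proof of (ii).}

Take feasible laws $P_d$ of finite radius. Pass to a subsequence on which $|Z|^2/d$ converges in distribution to some $V$. Then $\E V\le\sigma^2$. Let $G$ be a standard normal variable independent of $V$.

Consider the pair $(\langle A,y\rangle,|y|^2/d)$. For $y=Z$ and for $y=Z+A'$, it converges in distribution to $(\sqrt VG,V)$. For $y=Z+A$, it converges to $(1+\sqrt VG,V)$. Apply~\eqref{sphere} to bounded continuous functions of this pair. By~\eqref{norm}, $\liminf\rad(P_d)$ is at least the $\chi^2$-divergence of the second limit law from the first. That divergence equals $\E[e^{1/V}-1]$, with $e^{1/0}=\infty$. By Jensen's inequality, it is at least $e^{1/\sigma^2}-1$. Together with (i), this proves (ii).

\step{4}{The lower bound in (iii).}

Fix $0<\gamma'<\gamma$ and $t\in(0,1)$. Since $\E|Z|^2\le1/\gamma^2$, we have $\Pr(|Z|\le1/\gamma')\ge1-(\gamma'/\gamma)^2$. Define $u\in(t,1)$ by
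\[
1-u^2=\frac{1-t^2}{1+2\gamma't+\gamma'^2},
\]
and let $F(a,y)$ be the indicator of $\langle a,y\rangle>u|y|$. Both $\E F(A,Z)$ and $\E F(A,Z+A')$ are at most $\Pr(A_1>u)$.

Suppose that $|a|=1$, $|z|\le1/\gamma'$ and $\langle a,z\rangle>t|z|$. Then the angle between $a$ and $z+a$ is acute, and its tangent is less than $\sqrt{1-t^2}/(\gamma'+t)=\sqrt{1-u^2}/u$. So $F(a,z+a)=1$. This also holds for $z=0$. Hence
\[
\E F(A,Z+A)\ge\big(1-(\gamma'/\gamma)^2\big)\Pr(A_1>t),
\]
which is exponentially larger than $\Pr(A_1>u)$. By~\eqref{sphere},
\[
\rad(P)\ge e^{o(d)}\frac{(1-t^2)^d}{(1-u^2)^{d/2}}=e^{o(d)}\big[(1-t^2)(1+2\gamma't+\gamma'^2)\big]^{d/2}.
\]
Optimizing over $t$ and letting $\gamma'\to\gamma$ completes the proof.\qed

\end{document}
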